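\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\sref}[1]{\S~\ref{sec:#1}}
\newenvironment{code}{\begin{list}{}{\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}}{\end{list}}
\newcommand{\s}{\hspace*{3ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

\begin{document}
\title{How to Meet a Deadline When Coupling from the Past\\ with Read-Once Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coupling from the past (CFTP) has two well-known drawbacks: it re-reads its
random coins, and its output is biased if long runs are abandoned. Wilson's
read-once CFTP removes the first, and Fill's algorithm removes the second. We
give a protocol that removes both. It applies to CFTP with i.i.d.\ random maps
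that can be evaluated at a given state, provided that the target distribution
has computable unnormalized weights, suitably scaled and bounded by $\Lambda$,
relative to a distribution we can sample. The protocol stores two states and
one set, runs the chain only forwards, and takes $O(\log 2\Lambda)$ coalescence
times on average. For the zero-field ferromagnetic Ising model on an arbitrary
graph, with a fixed rational edge parameter, it gives exact samples in
worst-case polynomial time and linear space, with an exponentially small chance
of reporting failure. We also prove a matching lower bound for large $\Lambda$,
in a black-box model that includes the reversed steps of Fill's algorithm. In
that model the factor $\log\Lambda$ cannot be avoided unless there is room to
store half of a coalescing run, and without the auxiliary distribution no such
protocol exists.
\end{abstract}

\section{Introduction}

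A user of coupling from the past \citep{pw} who gives up on long runs no longer
gets perfect samples. \citet{fill} found a way around this. His algorithm is
\emph{interruptible}, meaning that its running time is independent of its
output, but it has to retrace its steps, so it must either store a trajectory
or regenerate it from seeds. \citet{wilson} found a way to run CFTP without
retracing anything, but his read-once algorithm is not interruptible, and he
refers the user who has a deadline, and re-readable randomness, back to Fill.
The two remedies have remained separate \citep[see][]{huber}. Here we show how
to have both properties at once, and determine what it costs.

\medskip
\noindent{{\bf Main Result:\ }\it
Consider a version of CFTP for a distribution $\pi$ in which
\begin{enumerate}
\item the random maps are i.i.d., and coalescence is detected after
 $T_N<\infty$ maps on average,
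\item each map can be applied to a given state as it is generated, with no
 effect on the detection of coalescence, and
\item we can draw from some distribution $\rho$, and evaluate functions
 $0\le w\le\Lambda$ and $0\le\ph\le1$, where $\Lambda$ is known, the measure
 $w\rho$ is proportional to $\pi$, and $\int\ph w\,d\rho=1$.
\end{enumerate}
Then $\pi$ can be sampled exactly by an algorithm that reads each coin once,
and stores one set, two states and a few numbers. The number of random maps it
uses is independent of its output, and has mean $O(T_N\log2\Lambda)$.

Alternatively, given a deadline $D$ and $0<\delta<1$, the algorithm can be made
to use at most $D$ maps and then either report failure or return a state.
Conditional on not failing, the state has law exactly $\pi$. The chance of
failure is at most $\delta$ once
$D\ge5\lceil16T_N\rceil\lceil\log_2(5\Lambda^2/\delta)\rceil$.
Neither version needs to know $T_N$.}
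\medskip

Condition 3 asks for little more than a rejection sampler, which is allowed to
be hopelessly inefficient. The function $\ph$ only fixes the scale of $w$; the
normalizing constant of $w\rho$ remains unknown. There are two standard ways
to meet the condition.
\begin{itemize}
\item[(a)] Suppose $\pi$ is proportional to a computable function $f$ on
 $\{0,1\}^n$, and we know a state $z$ with $f(z)>0$. Take $\rho$ uniform,
 $w=2^nf/f(z)$, and $\ph$ the indicator of $z$.
\item[(b)] Suppose $\pi$ is proportional to $w\rho$ with $1\le w\le\Lambda$.
 Take $\ph=1/w$.
\end{itemize}
The chain need not be reversible, and the state space need not be discrete.

For a typical system of $n$ spins, $\log\Lambda$ is of order $n$, so a user
without a deadline should stay with Wilson's algorithm. Our second result
(Theorem~\ref{thm:lower}) is that no general-purpose protocol avoids this
overhead. We allow a protocol every operation used by Wilson, by Fill, and by
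us, as black boxes. On certain chains that coalesce in $T$ elementary steps
with probability $1/2$, Fill's algorithm takes time $O(T)$ with about $T$
registers, while any interruptible protocol with fewer than $T/2$ registers
takes time $\Omega(T\log\Lambda)$, for large $\Lambda$. If the draws from
$\rho$ are withheld, no bound in terms of $T$ is possible. So the ingredients
of the two older algorithms could not by themselves have been combined.

Samplers that are both read-once and interruptible are known for particular
models. They include the randomness recycler of \citet{fh}, and the algorithm
of \citet{fgy} for spin systems with strong spatial mixing on graphs of
subexponential growth. Their efficiency rests on weak dependence between
sites, and does not follow from fast coalescence. \citet{glmp} turn any
rapidly mixing finite chain with computable transition probabilities into an
exact sampler, by doing an exponentially long computation with exponentially
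small probability. Their sampler cannot meet a polynomial deadline, and they
ask about the worst-case notion of efficiency used by \citet{jvv}, which is the
one we achieve under conditions 1--3. \citet{cf} study interruptible sampling
when the chain can only be watched, and \citet{chw} study the space needed to
make a general probabilistic machine read-once.

We review the two older algorithms in \sref{background}, derive the new one in
\sref{algorithm}, and bound its time and memory in \sref{performance}, which
completes the proof of the main result. The lower bound is in \sref{lower},
and applications to spin systems are in \sref{spin}.

\section{Background on read-once CFTP and Fill's algorithm}
\label{sec:background}

A version of CFTP supplies random maps that preserve $\pi$, together with a way
to maintain a superset of the image of their composition. Let $\tau\ge1$ be
the number of maps composed when this superset first becomes a singleton, so
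that $T_N=\E\tau$. A \emph{block} is the composition of $t$ fresh maps, where
$t$ is fixed in advance. Following Wilson, we call a block \emph{officially
coalescent} if $\tau\le t$. For brevity we also call such a block \emph{good},
and the others \emph{bad}. Let $\lambda$ be the probability that a block is
bad. By Markov's inequality, $\lambda\le T_N/t$.

The procedure ApplyBlock$(t,X,\text{Flag})$ generates a block, applies it to
the state $X$, and reports whether it was good. It needs one set and one
state, and by condition 2 it reads each coin once.

A good block $F$ takes a single value $F(*)$. Define a measure $c$ and a
kernel $B$ by
$$c(\cdot)=\Pr[F\text{ is good},\ F(*)\in\cdot\,],\qquad
B(x,\cdot)=\Pr[F\text{ is bad},\ F(x)\in\cdot\,].$$
Since blocks preserve $\pi$, we have $\pi=c+\pi B$. Iterating $m$ times gives
\begin{equation}\label{eq:split}
\pi=\nu+\pi B^m,\qquad\text{where }\nu=c+cB+\cdots+cB^{m-1}.
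\end{equation}
When $\lambda<1$, letting $m\to\infty$ gives $\pi=\sum_jcB^j$. This series
underlies both the multigamma coupler of \citet{mg} and read-once CFTP, which
samples it by following a good block with a geometric number of bad ones.

A user with time for only $m$ blocks can sample $\nu$: apply $m$ blocks to any
state, and keep the result if at least one block was good. The term $cB^j$
corresponds to the last good block being followed by $j$ bad ones. The missing
piece $\pi B^m$ is small, but it is generally not proportional to $\pi$, and it
is the source of the bias.

Fill's algorithm, in the general form given by \citet{fmmr}, avoids the series.
It runs the time-reversed chain for $t$ steps from a fixed state, imputes
random maps consistent with that trajectory, and outputs the far end of the
trajectory if those maps coalesce. The trajectory is generated in one order,
and the maps must be composed in the opposite order, which is why it has to be
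stored or regenerated.

\section{Interruptible read-once CFTP}
\label{sec:algorithm}

Our plan is to supply the missing piece of \eqref{eq:split} in a bounded amount
of time. Write $\mu(\psi)$ for $\int\psi\,d\mu$, and put
$$W=w\rho,\qquad Z=W(1),\qquad V=WB^m.$$
Then $W=Z\pi$ and $1\le Z\le\Lambda$, and \eqref{eq:split} becomes
\begin{equation}\label{eq:W}
W=Z\nu+V.
\end{equation}
The measure $V$ is described without reference to $\pi$: draw a state from
$\rho$, weight it by $w$, and pass it through $m$ blocks that all turn out to
be bad. Three things prevent us from using \eqref{eq:W} as it stands.

First, the weight can be as large as $\Lambda$, so it cannot serve as a
probability. We trade the rarity of $m$ bad blocks for a small weight. We
generate $4m$ blocks, use only the first $m$ bad ones, and compensate with a
factor that depends on how many were bad. This factor is at most $2^{-m}$ if at
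most half were bad, and otherwise we discard the attempt. The effect of
discarding turns out to be just to multiply $V$ by the number
$$g=\Pr[\text{Binomial}(3m,\lambda)\le m].$$
A common factor is harmless, so we multiply everything else by $g$ too.

Second, $Z$ is unknown. Integrating $\ph$ against \eqref{eq:W} gives
\begin{equation}\label{eq:Z}
Z\,\nu(\ph)=1-V(\ph).
\end{equation}
So if we multiply \eqref{eq:W} by another common factor, $\nu(\ph)$, the
coefficient of $\nu$ becomes $1$ minus a quantity that we know how to estimate.

Third, that subtraction may produce a negative estimate. But the amount
subtracted is never more than $\eps=\Lambda2^{-m}$, and we can cover it by
adding in $\eps W=\eps Z\nu+\eps V$, since $Z\ge1$. The result is the identity
\begin{equation}\label{eq:main}
\bigl[g\,\nu(\ph)+\eps\bigr]\,W
=\bigl[g-gV(\ph)+\eps Z\bigr]\,\nu+\bigl[g\,\nu(\ph)+\eps\bigr]\,V,
\end{equation}
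which follows directly from \eqref{eq:W} and \eqref{eq:Z}. The left side is a
multiple of $\pi$. The procedure in Figure~\ref{fig:trial} samples from the
right side.

\begin{figure}[htb]
\begin{code}
\item Trial$(t,m)$
\item\s $\eps:=\Lambda2^{-m}$;\quad $K:=1+4\eps\Lambda$
\item\s $Y:=$ a draw from $\rho$
\item\s $u:=w(Y)$;\quad $v:=1+u\,(1-\ph(Y))$
\item\s $J:=0$
\item\s {\tt for} $i:=1$ {\tt to} $4m$
\item\s\s $X:=Y$
\item\s\s ApplyBlock$(t,X,\text{Flag})$
\item\s\s {\tt if not} Flag
\item\s\s\s $J:=J+1$
\item\s\s\s {\tt if} $J\le m$ {\tt then} $Y:=X$
\item\s\s {\tt if} $i=3m$ {\tt then} $G:=[J\le m]$
\item\s $S:=0$
\item\s {\tt for} $i:=1$ {\tt to} $m$
\item\s\s ApplyBlock$(t,X,\text{Flag})$
\item\s\s {\tt if} Flag {\tt then} $S:=1$
\item\s $\alpha:=\binom Jm\big/\binom{4m}m$;\quad $\beta:=\alpha\,[J\le2m]$
\item\s $P_X:=S\,\bigl(G-\beta u\,\ph(Y)+\eps v\bigr)/K$
\item\s $P_Y:=\bigl(S\ph(X)\,\beta u+\eps\alpha u\bigr)/K$
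\item\s {\tt return} $X$ with probability $P_X$, $Y$ with probability $P_Y$,
 and otherwise ``failure''
\end{code}
\caption{One trial of interruptible read-once CFTP. A condition in square
brackets stands for $1$ if it holds and $0$ if not. The first loop passes $Y$
through the first $m$ bad blocks, and the second loop is an ordinary forward
run. Every trial uses exactly $5mt$ random maps.}
\label{fig:trial}
\end{figure}

\begin{theorem}\label{thm:trial}
Under conditions 1--3, for all integers $t,m\ge1$, the numbers $P_X$ and $P_Y$
are nonnegative and have sum at most $1$. Trial$(t,m)$ returns a state with
probability at least $g/K$, and conditional on its doing so, the state has law
$\pi$.
\end{theorem}

\begin{proof}
We have $0\le\alpha\le1$, and $\alpha=0$ if $J<m$. For $J\ge m$,
$$\alpha=\prod_{i=0}^{m-1}\frac{J-i}{4m-i}\le\Bigl(\frac J{4m}\Bigr)^m.$$
Hence $\beta\le2^{-m}$ and $\beta u\le\eps$ in every run. Since
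$1\le v\le1+\Lambda$, it follows that $P_X\ge0$. Clearly $P_Y\ge0$, and
$$K(P_X+P_Y)\le1+\eps(1+\Lambda)+\eps+\eps\Lambda\le K.$$

Let $\psi$ be a bounded measurable function, and let $X$ and $Y$ denote the
final values of those variables. On the event $S=1$, the state $X$ is
determined by the blocks of the second loop. So $S\psi(X)$ is independent of
everything that precedes that loop, and as we saw in \sref{background},
\begin{equation}\label{eq:second}
\E[S\psi(X)]=\nu(\psi).
\end{equation}
Also $\E G=g$, and $\E v=1+W(1)-W(\ph)=Z$.

Next we claim that
\begin{equation}\label{eq:first}
\E[\alpha u\,\psi(Y)]=V(\psi),\qquad \E[\beta u\,\psi(Y)]=g\,V(\psi).
\end{equation}
If $\lambda=0$, all four quantities vanish. Otherwise, condition on which of
the $4m$ blocks are bad. The blocks remain independent of one another and of
the draw from $\rho$, and each bad one acts by the kernel $B/\lambda$. So when
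$J\ge m$, the conditional expectation of $u\,\psi(Y)$ is $\lambda^{-m}V(\psi)$.
It remains to check that $\E\alpha=\lambda^m$ and $\E\beta=\lambda^mg$. Choose
$m$ of the $4m$ blocks uniformly at random. Given $J$, the chance that they are
all bad is $\alpha$, so $\E\alpha=\lambda^m$. Likewise $\beta$ is the
conditional chance that they are all bad and that at most $m$ of the other $3m$
are bad, so $\E\beta=\lambda^mg$. This proves \eqref{eq:first}.

By \eqref{eq:second}, \eqref{eq:first} and independence,
\begin{align*}
K\,\E[P_X\psi(X)]&=\bigl[g-gV(\ph)+\eps Z\bigr]\,\nu(\psi),\\
K\,\E[P_Y\psi(Y)]&=\bigl[g\,\nu(\ph)+\eps\bigr]\,V(\psi).
\end{align*}
By \eqref{eq:main}, the sum of these is $[g\,\nu(\ph)+\eps]\,Z\,\pi(\psi)$.
Therefore the returned state has conditional law $\pi$. Taking $\psi=1$ and
using \eqref{eq:Z}, the probability of returning a state is
$[g-gV(\ph)+\eps Z]/K$. This is at least $g/K$, because
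$gV(\ph)=\E[\beta u\,\ph(Y)]\le\eps\le\eps Z$.
\end{proof}

{\it Remark:\/} Exactness does not depend on the blocks being long enough. If
no block is ever good, the trial degenerates into a rejection sampler.

{\it Remark:\/} When there are hard constraints, a draw from $\rho$ may have
$w(Y)=0$ and lie outside the domain of the maps. Then $u=0$, and $Y$ may be
replaced by any legal state without changing $P_X$ or $P_Y$.

{\it Remark:\/} Two of the ingredients are familiar from other settings. The
factor $\alpha$ is the usual unbiased estimator of $\lambda^m$, of the kind
used in Bernoulli factories \citep{np}. Equation \eqref{eq:Z} is a finite-time
form of the identity $\pi(\ph)=1/Z$, with which \citet{gd} estimate normalizing
constants.

\section{Performance of interruptible read-once CFTP}
\label{sec:performance}

\subsection*{Chance of meeting a deadline}

If $t\ge16T_N$ then $\lambda\le1/16$, and a union bound gives
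$1-g\le\binom{3m}m\lambda^m\le2^{-m}$. By Theorem~\ref{thm:trial}, the trial
fails with probability at most
\begin{equation}\label{eq:fail}
(1-g)+(K-1)\le5\Lambda^22^{-m}.
\end{equation}
Given $D$ and $\delta$, we take $m=\lceil\log_2(5\Lambda^2/\delta)\rceil$ and
$t=\lfloor D/(5m)\rfloor$, and run one trial, reporting failure at once if
$t=0$. This proves the second half of the main result.

\subsection*{Expected running time}

If no deadline is given, we take $m=\lceil\log_2(20\Lambda^2)\rceil$ and run
independent trials with $t=1,2,4,\dots$ until one succeeds. The number of maps
used is a function of which trial succeeds first. Whichever trial that is, the
output has conditional law $\pi$. So the output is independent of the number
of maps.

Let $t_0<32T_N$ be the first power of $2$ that is at least $16T_N$. From $t_0$
on, each trial fails with probability at most $1/4$. The expected number of
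maps is therefore at most
$$5m\Bigl(t_0+\sum_{i\ge0}4^{-i}2^it_0\Bigr)=15mt_0=O(T_N\log2\Lambda).$$

\subsection*{Memory}

A trial keeps the states $X$ and $Y$, the set used by ApplyBlock, and the
numerical variables in Figure~\ref{fig:trial}. Each map is applied to the set
and to $X$ and then forgotten. This completes the proof of the main result.

\subsection*{Fair coins and real time}

So far we have measured time in random maps. If the cost of a map varies, then
interruptibility in real time requires padding each map to its worst-case cost,
as it does for Fill's algorithm. The same goes for the other operations.

Suppose all the probabilities involved are rational, with denominators that can
be listed before the run. A trial then needs a fixed list of uniform random
integers. To get a uniform residue modulo $Q$ from fair coins, we read a
$k$-bit number, and report failure if it is at least $Q\lfloor2^k/Q\rfloor$.
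This happens with probability less than $Q2^{-k}$. Conditional on its never
happening, the residues are independent and uniform, so exactness is preserved.

\section{The cost of not re-reading}
\label{sec:lower}

To compare our protocol with Fill's, we need a model in which a random map is
too long to store but its elementary steps can be reversed. A \emph{system}
with sweep length $T$ has spaces $\Omega_0,\Omega_1,\dots,\Omega_T=\Omega_0$
and independent random \emph{steps} $\Omega_{j-1}\to\Omega_j$. Their
composition, a \emph{sweep}, preserves $\pi$. The steps may be of different
kinds, as in a systematic scan. Each step also acts on representations of
sets, producing a superset of the image. The system comes with a state $z$, and
with $\rho$ and $w$ satisfying condition 3 when $\ph$ is the indicator of $z$.

An \emph{$M$-register procedure} has $M$ registers, each holding a state, a set
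or a step. It also has unlimited private memory and coins. The following
operations cost one unit each, and their results may be put in any register.
\begin{itemize}
\item Load $z$, or the set $\Omega_0$, or a draw from $\rho$; or copy a register.
\item Draw a fresh step $j$; or apply a held step to a held state or set.
\item Given a held state in $\Omega_j$, draw a predecessor in $\Omega_{j-1}$
 from the time reversal of step $j$ in the stationary chain.
\item Given held states $x'\in\Omega_{j-1}$ and $x\in\Omega_j$, one of which was
 produced from the other by a step or a reversed step, \emph{impute} a step,
 that is, draw step $j$ conditioned to take $x'$ to $x$.
\item For states in $\Omega_0$, evaluate $w$ or test equality. For a set in
 $\Omega_0$, test whether it is a singleton, and if so extract its element.
\end{itemize}
Only the last item gives the procedure any information about its registers.
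When it stops, it reports failure or returns a held state of $\Omega_0$.

If a sweep is officially coalescent with probability $1/2$, then blocks of four
sweeps have $\lambda\le1/16$. A trial then succeeds with probability at least
$1/2$ using four registers and $O(T\log2\Lambda)$ operations, with no reversed
or imputed steps.

\begin{theorem}\label{thm:lower}
Let $T\ge4$ be even, $M<T/2$, $\Lambda\ge2$ and $q>0$. Consider the finite
systems with sweep length $T$ and $w\le\Lambda$ in which a sweep is officially
coalescent with probability $1/2$. Suppose that on each of them an
$M$-register procedure stops within $D$ operations, returns a state with
probability at least $q$, and the returned state has conditional law $\pi$.
Then the procedure makes use of draws from $\rho$, and
$$D\ge\frac T2\log_2\frac{q\Lambda}{2D}.$$
In particular, if $q=1/2$ and $\sqrt\Lambda\ge T\log_2\Lambda$, then
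$D\ge\frac14T\log_2\Lambda$.
\end{theorem}

An interruptible procedure with mean running time at most $D/2$ meets these
hypotheses with $q=1/2$ when it is cut off at time $D$. So the theorem bounds
expected running times too.

The idea of the proof is that a procedure with few registers cannot learn
whether a reversed sweep was officially coalescent. As a result its output
probabilities are polynomials in a parameter of the system. We evaluate these
polynomials at an impossible value of the parameter, where one of the states
can no longer be reached.

\begin{proof}
{\it The systems.} Let $s=T/2$ and $\eta=q/(4D)\le1/4$. Take
$\Omega_0=\{z,a\}$, with $W(z)=1$, $W(a)=\eta$ and $\rho(a)=\eta/\Lambda$. Then
$w(a)=\Lambda$ and $w(z)\le2$. We represent the set $\Omega_0$ by the symbol
``?'', and singleton sets by their elements, and we call $z$, $a$ and ?
\emph{positions}.

For $0\le r\le1/4$, put $\theta=\frac12+r$. A random \emph{type} is one of four
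maps on positions:
\begin{center}
\begin{tabular}{c|c|ccc}
type & probability & image of $z$ & image of $a$ & image of ?\\\hline
C & $1/2$ & $z$ & $z$ & $z$\\
E & $r$ & $z$ & $z$ & ?\\
U & $\eta\theta$ & $a$ & $a$ & ?\\
I & $1/2-r-\eta\theta$ & $z$ & $a$ & ?
\end{tabular}
\end{center}
A random type preserves $W$, since it moves mass $\eta\theta$ in each
direction. Only type C is officially coalescent.

For $0<j<T$, a state or set at stage $j$ consists of a position and a
\emph{tag}. For $j<s$, a random tag is a uniform label in $\{1,\dots,N\}$. For
$j\ge s$, it is a uniform label together with an independent random type. The
steps are as follows.
\begin{itemize}
\item Step $1$ attaches one random tag, the same for every position.
\item For $2\le j\le s$, step $j$ is a table that assigns an independent random
 stage-$j$ tag to each stage-$(j-1)$ tag. It leaves the position alone.
\item Steps $s+1,\dots,T-1$ are the identity.
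\item Step $T$ applies the type to the position and discards the tag.
\end{itemize}
A sweep therefore applies a random type. Reversing step $1$ discards the tag,
and reversing step $j$, for $2\le j\le s$, replaces the tag by a fresh one.
Reversing step $T$ from a state $y$ draws a fresh label, and draws a position
$x$ and a type conditioned on the type taking $x$ to $y$. Here
\begin{equation}\label{eq:reverse}
\Pr[x=a\mid y=z]=\eta\theta,\qquad\Pr[x=z\mid y=a]=\theta.
\end{equation}

We draw each table entry when it is first looked up. An imputed table has one
\emph{prescribed} entry, and its other entries are fresh. We also call the tag
of an imputed step $1$ prescribed. Each operation draws at most one label, so
all labels drawn are distinct except with probability at most $D^2/N$. The
procedure never sees a label. Letting $N\to\infty$, we may therefore assume
that the labels are always distinct; the hypotheses on the output pass to the
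limit.

\smallskip
{\it A reversed sweep cannot be replayed.} Call a tag created by reversing step
$T$ a \emph{root}. Call a tag created by reversing step $j$, for $2\le j\le s$,
a \emph{child} of the tag it replaced. The \emph{family} of a root consists of
the root and its descendants. We claim that every state or set that ever
carries a root has the position $x$ that was drawn with that root.

A tag in the family can be the value of a table entry only if that entry is
prescribed, and a prescribed entry repeats a transition that has already been
made. By induction on time, the only table entries leading to a family tag come
from its children. So apart from the creation of the root, an object can come
to carry a family tag only in these ways:
\begin{itemize}
\item[(i)] by copying, or by an identity step in either direction;
\item[(ii)] by moving from a parent to a child, or from a child to its parent;
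\item[(iii)] by applying an imputed step $1$ to an object at stage $0$.
\end{itemize}
Moves (i) and (ii) preserve the position. If the claim fails, then some object
entered the family by (iii), at a stage-$1$ tag $h_1$, and it or its copies
later climbed through all the ancestors $h_2,\dots,h_s$ of $h_1$. These
ancestors were created before $h_1$.

Say that a register \emph{holds} a tag if it contains a state or set carrying
the tag, or a step having the tag as its prescribed value. A register holds at
most one tag. Once a family tag is held by no register, it can never appear
again. So at the moment of entry, all of $h_1,\dots,h_s$ were held. This is
impossible with $M<s$ registers, and the claim follows.

\smallskip
{\it The output probabilities are polynomials.} By the claim, applying step $T$
to an object carrying a root just returns the state $y$ from which the root was
made. So the type of a root never needs to be drawn. Its position $x$ is not
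needed until a state carrying the root takes the reversed step $s$, and we
postpone drawing $x$, by \eqref{eq:reverse}, until then. The type of any other
stage-$s$ tag is not needed until step $T$ is first applied to it, and we
postpone drawing it until then.

Each postponed draw that is actually made accounts for $s$ operations on its
own tag, namely steps $s+1,\dots,T$ in one direction or the other. So a run
makes at most $k=D/s$ such draws. They are the only random choices whose laws
depend on $r$, and their probabilities are affine in $r$. Summing over runs,
the probabilities $p_a(r)$ and $p_z(r)$ of returning $a$ and $z$ are
polynomials in $r$. Exactness says that
\begin{equation}\label{eq:poly}
p_a(r)=\eta\,p_z(r)
\end{equation}
for $0\le r\le1/4$, and hence for all real $r$.

\smallskip
{\it Evaluation at $r=-1/2$.} Now $\theta=0$. Reversed steps never change the
position, and the types C, E, U, I have signed weights
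$\frac12,-\frac12,0,1$. In a run of nonzero weight, the position $a$ can arise
only from a draw from $\rho$.

The absolute weight of a set of runs is at most $2^k$ times its probability in
the experiment where the types have probabilities $\frac14,\frac14,0,\frac12$.
So the runs in which some draw from $\rho$ gives $a$ have total absolute weight
at most
$$\kappa=2^kD\eta/\Lambda.$$
If the procedure never draws from $\rho$, we may take $\kappa=0$.

In the remaining runs the position $a$ never occurs. There the types E and I
act identically, so we may merge them into a single type of weight $\frac12$.
The total weight of those remaining runs that return $z$ is then a true
probability $q_0$. It is the chance of returning $z$, without ever drawing $a$
from $\rho$, in the experiment where types are C or I with equal probability
and reversed steps never change the position. Thus
$$|p_a(-\tfrac12)|\le\kappa,\qquad|p_z(-\tfrac12)-q_0|\le\kappa,$$
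and \eqref{eq:poly} gives $\eta q_0\le(1+\eta)\kappa$.

Finally, couple this last experiment with the system at $r=0$. The two agree
until a type U is drawn, a reversed step moves $z$ to $a$, or $\rho$ gives $a$.
Each operation does one of these with probability at most $\eta$. Hence
$q_0\ge q-D\eta=3q/4$. This rules out $\kappa=0$, and shows that
$\frac34q\le\frac54\,2^kD/\Lambda$. So $2^{D/s}\ge q\Lambda/(2D)$, as required.

For the last assertion, if $D\ge\sqrt\Lambda/4$ there is nothing to prove, and
otherwise $q\Lambda/(2D)>\sqrt\Lambda$.
\end{proof}

{\it Remark:\/} On these same systems, Fill's algorithm reverses one sweep from
$z$, stores the trajectory, imputes the steps, and accepts if the type was C.
It uses $T+O(1)$ registers and $3T+O(1)$ operations, and succeeds with
probability $1/(2\pi(z))\ge1/2$. So the factor $\log\Lambda$ is due to the
restriction on memory.

\section{Spin systems}
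\label{sec:spin}

The random-cluster model on a graph gives a set $A$ of edges the weight
$f(A)=(p/(1-p))^{|A|}\,2^{k(A)}$, where $k(A)$ is the number of connected
components. Giving each component an independent fair sign produces the
zero-field ferromagnetic Ising model at inverse temperature
$-\frac12\ln(1-p)$ \citep{es}.

\begin{corollary}
Fix a rational $p\in(0,1)$. There is an algorithm which, given read-only access
to a connected graph with $n$ edges and a read-once stream of fair coins,
always stops in time polynomial in $n$ and uses $O(n)$ bits of memory. It
reports failure with probability at most $2^{-n}$, and otherwise returns an
exact sample of this Ising model.
\end{corollary}

\begin{proof}
We use single-edge heat-bath updates of the random-cluster model. They are
monotone, so a set is represented by two configurations. \citet{gj} proved that
on every graph the lazy single-edge Metropolis chain for this model has
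relaxation time polynomial in $n$. The heat-bath chain makes each flip with at
least the same probability, and has nonnegative spectrum, so its relaxation
time is no larger. Every state has probability $2^{-O(n)}$, so its mixing time
is polynomial too. \citet{pw} showed that for a monotone chain $T_N$ is at most
the mixing time multiplied by a factor logarithmic in the height of the partial
order. So $T_N$ has a known polynomial bound.

We meet condition 3 by method (a) with $z=\emptyset$, and an integer
$\Lambda=2^{O(n)}$. By \eqref{eq:fail}, one trial with $m=O(n)$ and polynomial
$t$ fails with probability at most $2^{-n-1}$. The heat-bath probabilities are
$p$ and $p/(2-p)$, and $P_X$ and $P_Y$ have a common denominator of $O(n)$ bits
that is known in advance. So the fair-coin method of \sref{performance}, with
$O(n)$ bits per draw, adds at most $2^{-n-1}$ to the chance of failure.
Components can be found by repeated marking in polynomial time with $O(n)$ bits,
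and the arithmetic fits within the same bounds.
\end{proof}

The distribution $\rho$ may itself be sampled by earlier trials, since
conditional on their success their outputs are exact. If $\rho$ is close to
$\pi$ then $\Lambda$ is small. On a lattice this reduces the overhead from the
volume of the region to its surface area.

\begin{corollary}
Fix $d\ge2$ and a nearest-neighbor spin system on $\mathbb Z^d$ with finitely
many spin values and bounded interactions. Let $L$ be a power of $2$. Suppose
that for each dyadic sub-box of side $\ell\ge2$ of a box of side $L$, the system
with free boundary has a version of CFTP satisfying conditions 1 and 2 with
$T_N\le T(\ell/L)^d$, where $T$ is known. Then the system on the whole box can
be sampled with read-once randomness and a deadline of $O(TL^{d-1})$ maps,
exactly conditional on success, and with failure probability at most $1/2$.
\end{corollary}

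\begin{proof}
We sample single sites directly. For a box of side $\ell$, we first sample its
$2^d$ sub-boxes recursively, and use the result as the draw from $\rho$. The
weight $w$ comes from the $O(\ell^{d-1})$ edges joining the sub-boxes, so
method (b) applies with $\log\Lambda=O(\ell^{d-1})$. One trial with
$t=\lceil16T(\ell/L)^d\rceil$ and $m=O(\ell^{d-1}+\log L)$ fails with
probability at most $1/(2L^d)$. We report failure if any of the at most $L^d$
trials fails. The $(L/\ell)^d$ boxes of side $\ell$ together use
$O(T(\ell^{d-1}+\log L))$ maps, and the sum over $\ell$ is $O(TL^{d-1})$.
\end{proof}

\section{Summary and open problems}

When the target distribution has computable weights as in condition 3, CFTP
with i.i.d.\ maps can be made read-once and interruptible at the same time,
with about the memory of Wilson's algorithm and without reversing the chain.
The price is a factor of order $\log\Lambda$ in time, and for black-box
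protocols with little memory and large $\Lambda$ this price is necessary. The
lower bound uses artificial chains whose coalescence test is conservative, and
it says nothing about any particular model. We do not know whether heat-bath
dynamics for monotone spin systems admit a read-once interruptible sampler with
linear memory and only logarithmic overhead. Nor do we know whether the present
method extends to coupling into and from the past, where the random maps are
not independent.

\end{document}
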